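# Mutual Information of the Spectra of Correlated Ginibre Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take two $n\times n$ Ginibre matrices, both real or both complex, whose corresponding entries are jointly Gaussian with maximal correlation $r<1$, and ask how much one spectrum tells about the other. We prove that the mutual information of the two spectra is bounded uniformly in $n$, even if the second matrix is revealed completely. For fixed correlation, the mutual information of the spectra has a limit given by an explicit Fredholm determinant, and their joint law is mutually contiguous with that of independent spectra. The likelihood ratio is asymptotically a function of the linear eigenvalue statistics alone. In particular, the correlation cannot be estimated consistently from the eigenvalues. For real or jointly circular complex entries, the limiting information grows like an explicit multiple of $(1-r)^{-1}\log\frac1{1-r}$ as $r\uparrow1$.

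**Contents.** 1. Introduction · 2. Notations · 3. Main result · 4. Primary reductions · 5. Mutual information of the spectra · 6. Conditional central limit theorem for traces

## 1. Introduction

This paper concerns the joint law of the spectra of two non-Hermitian random matrices whose corresponding entries are correlated. Jana and Rani [8] studied Gaussian fluctuations of the combined spectrum of such a pair. Bourgade, Cipolloni and Huang [1] found the macroscopic and mesoscopic fluctuations when the two matrices are values of a complex Ornstein–Uhlenbeck process. For complex Ginibre matrices, Ma and Meng [13] determined when the two spectral radii decouple, and Fyodorov and Lacroix-A-Chez-Toine [7] computed microscopic cross-correlations by the replica method. Kolupaiev [12] proved independence of local statistics for correlated Hermitian matrices. Each of these works treats a chosen family of statistics, and several allow the correlation to approach one as $n$ grows. We keep the correlation fixed in our limit theorem, but treat all functions of the eigenvalues at once.

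We need two notions. If $\Sigma$ is the spectrum of an $n\times n$ random matrix, its centered *Linear Eigenvalue Statistic* (LES) is
$$\mathcal L_n(f)=\sum_{\lambda\in\Sigma}f(\lambda)-\mathbb E\sum_{\lambda\in\Sigma}f(\lambda).$$
If the joint law of $(U,V)$ has density $L$ with respect to the product $\mathbb Q$ of its marginals, put
$$I(U;V)=\mathbb E_{\mathbb Q}[L\log L],\qquad \mathcal R(U;V)=\mathbb E_{\mathbb Q}[L^2].$$
The first quantity is the *mutual information*. Jensen's inequality gives $I\le\log\mathcal R$, and neither quantity increases when $V$ is replaced by a function of $V$.

Two correlated matrices have mutual information of order $n^2$, and their LESs remain correlated in the limit. Does a growing amount of this information reach the eigenvalues? Is there any dependence between the spectra that the LESs miss? A central limit theorem cannot decide this, since many weak microscopic correlations might add up. For jointly Gaussian entries, Theorems 3.2 and 3.3 answer both questions in the negative.

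The proof starts from a Hermite expansion of the likelihood ratio. Elimelech and Huleihel [5] bounded such an expansion for unlabelled Gaussian samples by counting partitions. That count relies on the noise operator preserving the observable functions, which fails here because non-Hermitian eigenvalues do not evolve autonomously [1]. Counting all conjugation invariants instead gives the bound $\prod_k(1-2r^{2k})^{-1}$, which is finite only for $r^2<1/2$. We use the fact that conditioning on the spectrum maps the polynomials of degree at most $d$ into a space of dimension $e^{o(d)}$, uniformly in $n$. This comes from integrating out the triangular part of the Schur form; see [6] for related integrals. The identification of the limit uses Wick-ordered traces [14] and a second moment argument in the spirit of small subgraph conditioning [9].

Section 3 states the results and Section 4 collects the tools. Section 5 proves the main theorems, given a conditional central limit theorem which is proved in Section 6.

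## 2. Notations

Let $\mathbf D$ be the unit disk, $\mathrm dA=\mathrm d^2z/\pi$, and $\langle M\rangle=n^{-1}\operatorname{Tr}M$. Inner products are linear in the first argument. We write $o_*(1)$ for a random variable tending to zero in every $L^p$, $p<\infty$.

A *word* $w$ is a nonempty cyclic word in $X,X^*$, and $w^*$ is its adjoint. Let $a=a(w)$ and $b=b(w)$ count the letters $X$ and $X^*$, and put $|w|=a+b$. Let $j=j(w)$ count the cyclically consecutive pairs $X^*X$, and let $s(w)$ count the rotations fixing $w$. Define
$$\phi_w(z)=z^{a-j}\,\bar z^{\,b-j}\,(|z|^2-1)^j .$$
With $Jf(z)=f(\bar z)$, we have $\phi_{w^*}=\overline{\phi_w}=J\phi_w$.

Let $\mathcal H$ be the completion of the polynomials in $z,\bar z$, modulo constants, in the norm
$$\|f\|^2=\frac14\int_{\mathbf D}|\nabla f|^2\mathrm dA+\frac12\sum_{k\in\mathbb Z}|k||\hat f(k)|^2=\int_{\mathbf D}|\bar\partial f|^2\mathrm dA+\sum_{k\ge1}k|\hat f(k)|^2. \tag{2.1}$$
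Here $\hat f(k)$ are the Fourier coefficients on $\partial\mathbf D$. For $|\gamma|<1$ put
$$S_\gamma f=\sum_w\frac{\gamma^{a(w)}\bar\gamma^{\,b(w)}}{s(w)}\,\langle f,\phi_w\rangle\,\phi_w. \tag{2.2}$$
Lemma 4.5 shows that $S_\gamma$ is trace class with $\|S_\gamma\|\le|\gamma|$, and gives its kernel in closed form. Pairing $w$ with $w^*$ shows that $S_\gamma$ preserves real-valued functions, and commutes with $J$ when $\gamma$ is real.

## 3. Main result

**Condition 3.1.** The $n^2$ pairs of corresponding entries of $X^{(1)},X^{(2)}$ are independent copies of $n^{-1/2}(\chi^{(1)},\chi^{(2)})$, where:

1. The pair $(\chi^{(1)},\chi^{(2)})$ is centered and jointly Gaussian, with $\mathbb E|\chi^{(t)}|^2=1$ and $\mathbb E(\chi^{(t)})^2=\gamma_1$. Either $\gamma_1=1$ (real case) or $\gamma_1=0$ (complex case).
2. Put $\gamma=\mathbb E\chi^{(1)}\overline{\chi^{(2)}}$ and $\rho=\mathbb E\chi^{(1)}\chi^{(2)}$. The maximal correlation $r$, which is $|\gamma|$ in the real case and $|\gamma|+|\rho|$ in the complex case, satisfies $r<1$.

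Let $\Sigma^{(t)}$ and $\mathcal L_n^{(t)}$ be the spectrum and the LES of $X^{(t)}$.

**Theorem 3.2 (Uniform bound).** *Under Condition 3.1, for every $n$,*
$$\mathcal R(\Sigma^{(1)};X^{(2)})\le\mathcal M(r^2),\qquad \mathcal M(q):=\prod_{k\ge1}(1-q^k)^{-(k+1)^{1+\gamma_1}}.$$
*Consequently $I(\Sigma^{(1)};\Sigma^{(2)})\le I(\Sigma^{(1)};X^{(2)})\le\log\mathcal M(r^2)<\infty$.*

To describe the limit, let $\mathcal H_0$ be the real Hilbert space of real-valued elements of $\mathcal H$, restricted in the real case to those with $Jf=f$. On $\mathcal H_0$ define
$$C=S_\gamma+JS_\rho\quad\text{(complex case)},\qquad C=S_\gamma\quad\text{(real case)}.$$
Choose an orthonormal sequence of polynomials $f_1,f_2,\dots$ spanning the polynomials in $\mathcal H_0$, and put $\xi_i^{(t)}=(1+\gamma_1)^{-1/2}\mathcal L_n^{(t)}(f_i)$.

Consider jointly Gaussian vectors $x,y\in\mathbb R^d$, each standard, with $\mathbb Ex_iy_l=\langle Cf_i,f_l\rangle$. Let $\ell_d(x,y)$ be their density with respect to the standard Gaussian law on $\mathbb R^{2d}$. We apply $\ell_d$ to sequences through their first $d$ coordinates.

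**Theorem 3.3 (Limit of the joint law).** *Assume Condition 3.1 with $\gamma,\rho$ fixed. Let $\mathbb P_n$ be the law of $(\Sigma^{(1)},\Sigma^{(2)})$, let $\mathbb Q_n$ be the product of its marginals, and let $L_n=\mathrm d\mathbb P_n/\mathrm d\mathbb Q_n$. Then*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\big\|L_n-\min\{\ell_d(\xi^{(1)},\xi^{(2)}),d\}\big\|_{L^2(\mathbb Q_n)}=0. \tag{3.1}$$
*The sequences $\mathbb P_n$ and $\mathbb Q_n$ are mutually contiguous, and*
$$\mathcal R(\Sigma^{(1)};\Sigma^{(2)})\to\frac1{\det(1-C^*C)},\qquad I(\Sigma^{(1)};\Sigma^{(2)})\to I_\infty:=-\frac12\log\det(1-C^*C). \tag{3.2}$$

**Theorem 3.4 (Strong correlation).** *In the real case, and in the complex case with $\rho=0$, the limit in (3.2) satisfies, as $r\uparrow1$,*
$$I_\infty=\frac{c_*+o(1)}{1+\gamma_1}\cdot\frac{1}{1-r}\log\frac1{1-r},\qquad c_*=-\frac18\int_0^\infty\kappa\log\big(1-\kappa^2K_1(\kappa)^2\big)\,\mathrm d\kappa,$$
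*where $K_1$ is the modified Bessel function of the second kind.*

Theorem 3.3 rests on a statement about one Ginibre matrix $X$, real or complex, with spectrum $\Sigma$. Write $P=\mathbb E[\,\cdot\mid\Sigma]$, and let $H_w$ be the Wick-ordered trace of $w(X)$, defined in Section 4.1.

**Theorem 3.5 (Conditional CLT for traces).**

1. *For every word $w$, we have $PH_w=\mathcal L_n(\phi_w)+o_*(1)$.*
2. *If $p$ is a fixed polynomial in finitely many of the differences $H_w-\mathcal L_n(\phi_w)$, then $Pp=c+o_*(1)$, where the constant $c$ is the expectation of $p$ under their joint Gaussian limit.*

We record some consequences and limitations.

**(A)** The law $\mathbb Q_n$ does not depend on $(\gamma,\rho)$. Hence, within each symmetry class, any two fixed parameter values with $r<1$ give mutually contiguous laws. No test based on the two spectra separates them with vanishing error, and no estimator is consistent. The condition $r<1$ is sharp: when $r=1$, a nonzero real linear function of one trace equals a real linear function of the other.

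**(B)** By (3.1), tests of independence based on finitely many polynomial LESs come arbitrarily close, as $n\to\infty$, to the smallest possible sum of error probabilities. Gaps, extreme eigenvalues and the number of real eigenvalues add nothing.

**(C)** The cross-covariance of LESs is not affine in $(\gamma,\rho)$. For example, $\mathbb E[\mathcal L_n^{(1)}(z^2)\overline{\mathcal L_n^{(2)}(z^2)}]=2\gamma^2$ for every $n$ in the complex case. This differs from the kernel printed in [8, Theorem 3.2], which we do not use. Proposition 5.1 derives the covariance needed here. For complex matrices with $\rho=0$ it is due to [1].

**(D)** Gaussianity cannot be replaced by moment assumptions. Let $\chi^{(1)}$ be the standardization of an atomless law on a compact set of rationally independent reals. Let $\chi^{(2)}$ equal $\chi^{(1)}$ with probability $\gamma\in(0,1)$, and be an independent copy otherwise. Each trace then determines the multiset of diagonal entries, so the spectra reveal whether the two diagonals share an entry. This has probability $1-(1-\gamma)^n$, against zero for independent matrices. We leave open the case of smooth non-Gaussian laws.

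## 4. Primary reductions

### 4.1. Linear statistics and Wick-ordered traces

We use the circular law and the standard bound $\mathbb P(\|X\|>t)\lesssim e^{-cnt^2}$ for $t\ge3$ without further comment.

**Result 4.1** ([16, Section 6], [3, Theorem 2.2])**.** *For polynomial test functions, the variables $\mathcal L_n(f)$ converge jointly, with all moments, to centered Gaussian variables, and*
$$\mathbb E\,\mathcal L_n(f)\overline{\mathcal L_n(g)}\to\langle(1+\gamma_1J)f,g\rangle .$$

The test functions in [3] have compact support. The norm bound allows us to cut a polynomial off outside $\{|z|\le3\}$.

Let $\Delta$ be the sum over the entries $x$ of $X$ of $\frac1{2n}\partial_x^2$ in the real case, and of $\frac1n\partial_x\partial_{\bar x}$ in the complex case. On polynomials, $e^\Delta$ is convolution with the Ginibre law. Define
$$H_w=e^{-\Delta}\operatorname{Tr}w(X).$$
Then $\mathbb EH_w=0$ and $\overline{H_w}=H_{w^*}$. We need two algebraic facts.

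- The quantity $H_w/n$ is a fixed polynomial in $1/n$ and normalized traces of words. Indeed, $\Delta$ preserves this algebra. A contraction within one normalized trace gives $\langle A\rangle\langle B\rangle$ or $n^{-1}\langle AB^t\rangle$, and a contraction between two gives $n^{-2}$ times a normalized trace.
- Let $\mathcal I_d$ be the space of polynomials of degree at most $d$ in the entries and their conjugates that are invariant under unitary conjugation (orthogonal in the real case). It is spanned by the products of $H_w$'s of total length at most $d$. This holds for ordinary traces by [15], and $H_w-\operatorname{Tr}w(X)$ is an invariant of lower degree.

The next lemma is the usual genus expansion; compare [14].

**Lemma 4.2.** *The variables $H_w(X^{(t)})$ converge jointly, with all moments, to centered Gaussian variables, and*
$$\mathbb E\,H_w(X^{(1)})\overline{H_{w'}(X^{(2)})}\to s(w)\big(\gamma^a\bar\gamma^{\,b}\,\mathbf 1_{w'=w}+\rho^a\bar\rho^{\,b}\,\mathbf 1_{w'=w^*}\big). \tag{4.1}$$
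*For two traces of the same matrix, (4.1) holds with $(\gamma,\rho)$ replaced by $(1,\gamma_1)$.*

*Proof.* Represent each trace by a polygon. By Wick's formula, a joint cumulant of $m$ traces is a sum over connected gluings of their sides in pairs. Wick ordering forbids pairs within one polygon. A gluing with $V$ vertices and $E$ edges contributes $n^{V-E}$ times a product of second moments of the $\chi$'s. Euler's formula gives $V-E\le2-m$, so cumulants of order at least three vanish in the limit.

For $m=2$, both polygons have the same length $k$, and a surviving gluing has $V=k$. Each vertex contains at least two of the $2k$ corners, hence exactly two. The gluing is therefore a rotation or a reflection of one polygon onto the other. These give the two terms of (4.1). ∎

### 4.2. Conditioning on the spectrum

Group the eigenvalues into singletons and, in the real case, non-real conjugate pairs.

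**Result 4.3 (Schur decomposition** [4, 11]**).** *Condition on $\Sigma$ and choose any order of the groups. The conjugacy class of $X$ has the law of that of $D+T$, where:*

- *$D=\operatorname{diag}(B_1,B_2,\dots)$ has blocks of size one or two, with the prescribed eigenvalues.*
- *$T$ is independent of $D$, is strictly block upper triangular, and has independent centered real, respectively circular complex, Gaussian entries of variance $1/n$.*
- *A block $B$ with eigenvalues $x\pm\mathrm iy$ is determined up to conjugacy by $\tau=\operatorname{Tr}BB^t-2(x^2+y^2)\ge0$. These parameters are independent, with densities proportional to*
$$(\tau+4y^2)^{-1/2}e^{-n\tau/2}. \tag{4.2}$$

The order is arbitrary because the Gaussian weight factors over $D$ and $T$, while the Jacobian of block triangularization is $\prod|\lambda-\lambda'|^{2-\gamma_1}$, taken over pairs of eigenvalues in different groups.

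A *block polynomial* $g(B)$ is a polynomial in $\lambda,\bar\lambda$ on blocks of size one, and a possibly unrelated polynomial in $x,y^2,\tau$ on blocks of size two. We give $\tau$ degree two. Products of traces of words in $B,B^*$ are block polynomials. To see this, write
$$B=\begin{pmatrix}x+u&v+\sigma\\ v-\sigma&x-u\end{pmatrix}.$$
An $O(2)$-invariant polynomial is a polynomial in $x$, $u^2+v^2=\tau/4$ and $\sigma^2=y^2+\tau/4$. Note also that $B$ is normal when $\tau=0$.

**Lemma 4.4.** *For fixed words $w_1,\dots,w_k$, the expectation $\mathbb E[\prod_l\langle w_l(D+T)\rangle\mid D]$ is a sum of finitely many terms*
$$n^{-k-e}\sum_{i_1,\dots,i_v\ \mathrm{distinct}}\omega(i_1,\dots,i_v)\prod_{u=1}^vg_u(B_{i_u}). \tag{4.3}$$
*The data $e,v,\omega,g_u$ do not depend on $n$, and $\omega\in\{0,1\}$ depends only on the relative order of its arguments. The $g_u$ are block polynomials, and*
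$$\sum_u\max(1,\deg g_u)\le\sum_l|w_l|,\qquad v\le e+k.$$
*If $v=e+k$, each $g_u$ is the trace of a single, possibly empty, word in $B,B^*$.*

*Proof.* Expand each trace as a closed walk on the block indices, each letter contributing either $D$ or $T$. Apply Wick's formula to $T$, and group the terms by the pairing and by the coincidences among block indices. This gives a multigraph whose $v$ vertices are the visited blocks and whose $e$ edges are the Wick pairs. Each edge contributes $1/n$, and triangularity contributes $\omega$.

A Wick pair identifies internal indices separately in each of its two blocks. The internal sums therefore factor over the vertices, and each factor $g_u$ is a product of traces of words in one block. Assign each letter to the block at which its step starts. The vertex $u$ receives at least $\max(1,\deg g_u)$ letters, which proves the degree bound.

The graph has at most $k$ components, so $v\le e+k$. In the case of equality it consists of $k$ trees, each covered by one walk crossing every edge once in each direction. A walk that leaves a vertex then returns along the same edge, at the same internal index. Hence each $g_u$ is a single trace. ∎

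If the order in Result 4.3 is uniformly random, averaging over it replaces $\omega$ by a constant.

### 4.3. The operators $S_\gamma$

Put $h(z)=1-|z|^2$. For $0\le q<1$ and $z,\zeta\in\mathbf D$, define
$$\Theta_q(z,\zeta)=q|z-\zeta|^2+(1-q)^2+q(1-q)\big(h(z)+h(\zeta)\big),\qquad \mathcal K_q(z,\zeta)=\frac{q(1-q^2)(1-qz\bar\zeta)}{\Theta_q(z,\zeta)^2}.$$
The function $-\log\Theta_q$ is the covariance kernel of [1, (1.8)].

**Lemma 4.5.** *The operator $S_q$ is unitarily equivalent to $\mathcal K_q\oplus\operatorname{diag}(q,q^2,\dots)$ on $L^2(\mathbf D,\mathrm dA)\oplus\ell^2$, and*
$$\operatorname{Tr}S_q=\frac{1+q}{4(1-q)}\log\frac{1+q}{1-q}+\frac{3q}{2(1-q)}. \tag{4.4}$$
*The operator $S_\gamma$ is $S_{|\gamma|}$ followed by a rotation, and $\|S_\gamma\|\le|\gamma|$. For $f\in\mathcal H$,*
$$\sum_w\frac{|\langle f,\phi_w\rangle|^2}{s(w)}=\|f\|^2,\qquad f=\sum_w\frac{\langle f,\phi_w\rangle}{s(w)}\,\phi_w. \tag{4.5}$$

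*Proof.* The polynomial $\phi_w$ is a product over consecutive pairs of letters, with factors $z,\bar z,1,-h(z)$ for $XX$, $X^*X^*$, $XX^*$, $X^*X$ respectively. A word of length $k$ has $k/s(w)$ linear representatives. Therefore
$$\sum_w\frac{q^{|w|}}{s(w)}\phi_w(z)\overline{\phi_w(\zeta)}=\sum_{k\ge1}\frac{q^k}k\operatorname{Tr}M^k=-\log\Theta_q(z,\zeta),\qquad M=\begin{pmatrix}z\bar\zeta&1\\h(z)h(\zeta)&\bar z\zeta\end{pmatrix},$$
since $\det(1-qM)=\Theta_q$. The spectral radius of $M$ is at most $|z\zeta|+\sqrt{h(z)h(\zeta)}\le1$. Thus $\operatorname{Tr}M^k$ is a polynomial of degree $O(k)$ bounded by $2$, and Markov's polynomial inequality justifies termwise differentiation.

By (2.1), the map $f\mapsto(\bar\partial f,(\sqrt k\hat f(k))_{k\ge1})$ is unitary onto $L^2\oplus\ell^2$. The words $X^k$ have $\phi_w=z^k$ and $s(w)=k$, and give the diagonal part. Every other $\phi_w$ is a power of $\bar z$ or vanishes on the circle, so its second component is zero. These words give the kernel $-\partial_{\bar z}\partial_\zeta\log\Theta_q=\mathcal K_q$. Integrating
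$$\mathcal K_q(z,z)=\frac{q(1+q)(1-q|z|^2)}{(1-q)(1+q-2q|z|^2)^2}$$
and adding $q/(1-q)$ gives (4.4). In particular, (2.2) converges in trace norm.

Now let $q\ge1/2$, $\varepsilon=1-q$ and $\delta=\delta(z)=\sqrt{\varepsilon(\varepsilon+2h(z))}$. We have $\Theta_q\gtrsim(\delta+|z-\zeta|)^2$, $|1-qz\bar\zeta|\le\varepsilon+h(z)+|z-\zeta|$ and $\varepsilon\le\delta$. Hence
$$|\mathcal K_q(z,\zeta)|\lesssim\frac{\delta}{(\delta+|z-\zeta|)^3}. \tag{4.6}$$
If $\varepsilon/h(z)\to0$, then $\delta/h(z)\to0$, and locally uniformly in $x,y\in\mathbb C$,
$$\delta^2\,\mathcal K_q(z+\delta x,z+\delta y)\to(1+|x-y|^2)^{-2}. \tag{4.7}$$
The limit has $\mathrm dA$-integral one. Thus $\mathcal K_qu\to u$ boundedly and pointwise as $q\uparrow1$, for $u$ continuous on $\overline{\mathbf D}$. Schur's test and (4.6) bound the operator norms, so $S_q\to1$ strongly.

Monotone convergence gives the first identity in (4.5), and polarization gives the second. It follows that $0\le S_q\le q$. Finally, $\phi_w(e^{\mathrm i\theta}z)=e^{\mathrm i(a-b)\theta}\phi_w(z)$ gives the assertion on rotations. ∎

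## 5. Mutual information of the spectra

### 5.1. Proof of Theorem 3.2

Work in $L^2$ of the Ginibre law, and let $\Pi_k$ project onto the $k$th Wiener chaos. Define
$$\Gamma F(Y)=\mathbb E[F(X^{(1)})\mid X^{(2)}=Y].$$
This is the second quantization of the entrywise regression map, which is $x\mapsto\gamma x$ in the real case and $z\mapsto\gamma z+\rho\bar z$ in the complex case. That map has norm $r$. Therefore $\Gamma$ preserves each chaos and $\|\Gamma\Pi_k\|\le r^k$ [10, Chapter 4].

Define $N_d$ by $(1-q)\sum_{d\ge0}N_dq^d=\mathcal M(q)$. It counts the multisets of total weight at most $d$ when there are $(k+1)^{1+\gamma_1}$ objects of each weight $k\ge1$. We claim that, for every $n$,
$$\operatorname{rank}(P\Pi_{\le d})\le N_d. \tag{5.1}$$
Averaging a polynomial over conjugations does not change its image under $P$. So the range is $P\mathcal I_d$, and we may apply Lemma 4.4 with a uniformly random order.

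In the complex case, the result is a polynomial of degree at most $d$, symmetric in the pairs $(\lambda_i,\bar\lambda_i)$. Such polynomials are spanned by symmetrized monomials. These are indexed by multisets of nonconstant monomials $\lambda^a\bar\lambda^b$, of which $k+1$ have degree $k$.

In the real case, expand each $g_u$ into monomials $x^i$ supported on blocks of size one and monomials $x^iy^{2l}\tau^m$ supported on blocks of size two. Give a monomial the weight $\max(1,\deg)$. There are four of weight one, and $1+\binom{\lfloor k/2\rfloor+2}2\le(k+1)^2$ of weight $k\ge2$. The function
$$P\sum_{i_1,\dots,i_v\ \mathrm{distinct}}\prod_ug_u(B_{i_u})$$
depends only on the multiset of these monomials, whose total weight is at most $d$. This proves (5.1) in both cases.

Since $r<1$, the law of $(\Sigma^{(1)},X^{(2)})$ has a density with respect to the product of its marginals. This density is the integral kernel of $\Gamma P$. Hence
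$$\mathcal R(\Sigma^{(1)};X^{(2)})=\|\Gamma P\|_{\rm HS}^2\le\sum_kr^{2k}\|\Pi_kP\|_{\rm HS}^2=(1-r^2)\sum_dr^{2d}\|\Pi_{\le d}P\|_{\rm HS}^2\le\mathcal M(r^2).$$
The last step uses (5.1): the squared Hilbert–Schmidt norm of a contraction is at most its rank. ∎

### 5.2. Joint Gaussian limit

The following proposition uses only part 1 of Theorem 3.5.

**Proposition 5.1.** *The variables $H_w(X^{(t)})$ and $\mathcal L_n^{(t)}(f)$, for $t=1,2$ and polynomial $f$, converge jointly with all moments to centered Gaussian variables. Moreover,*
$$\mathbb E\,\mathcal L_n^{(1)}(f)\overline{\mathcal L_n^{(2)}(g)}\to\langle(S_\gamma+JS_\rho)f,g\rangle. \tag{5.2}$$

*Proof.* Put $c_w=\langle f,\phi_w\rangle/s(w)$, $F_d=\sum_{|w|\le d}c_wH_w$ and $f^{[d]}=\sum_{|w|\le d}c_w\phi_w$. By Lemma 4.2,
$$\mathbb E|F_d|^2\to\langle(1+\gamma_1J)f^{[d]},f\rangle.$$
By Theorem 3.5(1) and Result 4.1, $\mathbb E[F_d\overline{\mathcal L_n(f)}]=\mathbb E[(PF_d)\overline{\mathcal L_n(f)}]$ has the same limit. Consequently,
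$$\lim_n\mathbb E|\mathcal L_n(f)-F_d|^2=\langle(1+\gamma_1J)(f-f^{[d]}),f\rangle,$$
which tends to zero as $d\to\infty$ by (4.5). Lemma 4.2 now gives joint Gaussian convergence, and inserting these approximations into (4.1) gives (5.2). All moments are bounded by Result 4.1 and Lemma 4.2, so they converge. ∎

In the real case $\rho=\gamma$. Thus in both cases $\mathbb E\,\xi_i^{(1)}\xi_l^{(2)}\to\langle Cf_i,f_l\rangle$.

### 5.3. Proof of Theorem 3.3

Let $\mathbb P_\infty$ and $\mathbb Q_\infty$ be the limiting Gaussian laws of $(\xi^{(1)},\xi^{(2)})$ under $\mathbb P_n$ and $\mathbb Q_n$. The singular values $\mu_i$ of $C$ are summable and at most $r$. In singular vector coordinates, both laws are products of bivariate normal laws. By Kakutani's theorem they are equivalent, with density
$$L_\infty=\prod_i\frac1{\sqrt{1-\mu_i^2}}\exp\frac{2\mu_ix_iy_i-\mu_i^2(x_i^2+y_i^2)}{2(1-\mu_i^2)}.$$
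Gaussian integration shows that $\mathbb E_{\mathbb Q_\infty}L_\infty^2$ and $\mathbb E_{\mathbb Q_\infty}L_\infty\log L_\infty$ are the two limits in (3.2). By martingale convergence, $\ell_d\to L_\infty$ in $L^2(\mathbb Q_\infty)$. Below, $\|\cdot\|_{(n)}$ and $\|\cdot\|_{(\infty)}$ denote the $L^2$ norms for $\mathbb Q_n$ and $\mathbb Q_\infty$.

**Truncation.** The function $L_n$ is the kernel of $P\Gamma P$. Let $L_{n,d}$ be the kernel of $P\Pi_{\le d}\Gamma\Pi_{\le d}P$. By (5.1), for all $n$,
$$\|L_n-L_{n,d}\|_{(n)}\le\eta_d:=\Big(\sum_{k>d}r^{2k}N_k\Big)^{1/2},\qquad\eta_d\to0. \tag{5.3}$$

**Evaluation of $L_{n,d}$.** Choose one word from each pair $\{w,w^*\}$. Take the real part of $H_w$, and also its imaginary part when the matrix is complex and $w\ne w^*$. By Lemma 4.2, these variables converge to independent nondegenerate Gaussians. Their monomials $e_\alpha$ of total length at most $d$ span $\mathcal I_d$, and the Gram matrix $G_n$ of the $e_\alpha$ has an invertible limit. The matrix $A_n=(\mathbb E\,e_\alpha(X^{(1)})e_\beta(X^{(2)}))_{\alpha,\beta}$ also converges.

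On invariant functions, $\Pi_{\le d}$ is the orthogonal projection onto $\mathcal I_d$. Hence, for large $n$,
$$L_{n,d}=\sum_{\alpha,\beta}(G_n^{-1}A_nG_n^{-1})_{\alpha\beta}\,(Pe_\alpha)(\Sigma^{(1)})\,(Pe_\beta)(\Sigma^{(2)}).$$
Expand each $e_\alpha$ using $H_w=\mathcal L_n(\phi_w)+(H_w-\mathcal L_n(\phi_w))$. By Theorem 3.5(2), $Pe_\alpha$ is a fixed polynomial in finitely many $\xi_i$, up to $o_*(1)$. So there is a real polynomial $p_d$ in $(\xi^{(1)},\xi^{(2)})$, independent of $n$, with $\|L_{n,d}-p_d\|_{(n)}\to0$.

**The second moment.** By (5.3) and the convergence of moments in Proposition 5.1,
$$\|p_d\|_{(\infty)}^2\le\lim_n\mathbb E_{\mathbb Q_n}[L_np_d]+\eta_d\|p_d\|_{(\infty)}=\mathbb E_{\mathbb Q_\infty}[L_\infty p_d]+\eta_d\|p_d\|_{(\infty)}.$$
Thus $\|p_d\|_{(\infty)}\le\|L_\infty\|_{(\infty)}+\eta_d$. Using (5.3) again and letting $d\to\infty$, we obtain
$$\limsup_n\|L_n\|_{(n)}\le\|L_\infty\|_{(\infty)}.$$

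**Conclusion.** Let $g$ be a real, bounded, continuous function of finitely many $\xi_i^{(t)}$. Expanding the square gives
$$\limsup_n\|L_n-g\|_{(n)}^2\le\|L_\infty\|_{(\infty)}^2-2\mathbb E_{\mathbb P_\infty}g+\|g\|_{(\infty)}^2=\|L_\infty-g\|_{(\infty)}^2.$$
Taking $g=\min(\ell_d,d)$ proves (3.1). It follows that under $\mathbb Q_n$, $L_n\to L_\infty$ in distribution and with second moments. The $L^2$ bound makes $L_n\log L_n$ uniformly integrable, which proves (3.2). Since $L_\infty>0$ almost surely and has mean one, Le Cam's first lemma gives mutual contiguity. ∎

### 5.4. Proof of Theorem 3.4

Put $q=r=1-\varepsilon$. By Lemma 4.5, $C$ has the same singular values as $S_q$ on $\mathcal H_0$, so
$$I_\infty=\sum_{m\ge1}\frac1{2m}\operatorname{Tr}_{\mathcal H_0}S_q^{2m}. \tag{5.4}$$

**Fixed powers.** Write $\mathcal K_q^m(z,z)$ as an integral over chains $z=z_0,z_1,\dots,z_m=z$. By (4.6) and Hermitian symmetry, the last factor is $O(\delta(z)^{-2})$. Every other factor has bounded absolute integral in its second variable, and steps longer than $R\delta(z_{i-1})$ contribute $O(1/R)$ to that integral. Thus $\delta(z)^2\mathcal K_q^m(z,z)=O_m(1)$.

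When $\varepsilon/h(z)\to0$, the remaining chains stay within $O_{R,m}(\delta(z))$ of $z$, and (4.7) applies. The probability measure $(1+|x|^2)^{-2}\mathrm dA$ has radial Fourier transform $\kappa K_1(\kappa)$. Letting $R\to\infty$ and using Fourier inversion, we get
$$\delta(z)^2\mathcal K_q^m(z,z)\to b_m:=\frac12\int_0^\infty(\kappa K_1(\kappa))^m\kappa\,\mathrm d\kappa.$$
Now $\int_{\mathbf D}\delta^{-2}\mathrm dA=\frac1{2\varepsilon}\log(1+2/\varepsilon)$, and a region $\{h\le R\varepsilon\}$ contributes only $O_R(1/\varepsilon)$. The diagonal part of $S_q$ also contributes $O(1/\varepsilon)$. Therefore
$$\operatorname{Tr}S_q^m=(b_m+o(1))\frac{\log(1/\varepsilon)}{2\varepsilon}. \tag{5.5}$$

In the complex case this is the trace on $\mathcal H_0$. In the real case that trace is $\frac12\operatorname{Tr}S_q^m+\frac12\operatorname{Tr}JS_q^m$. The operator $S_q$ preserves angular modes and $J$ exchanges opposite ones, so $\operatorname{Tr}JS_q^m$ is the trace of $S_q^m$ on radial functions. Since $0\le S_q^m\le S_q$, (4.6) bounds it by
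$$\int_{\mathbf D}\int_0^{2\pi}|\mathcal K_q(z,e^{\mathrm i\theta}z)|\,\frac{\mathrm d\theta}{2\pi}\,\mathrm dA\lesssim\int_{\mathbf D}\frac{\mathrm dA}{|z|\,\delta(z)}\lesssim\varepsilon^{-1/2},$$
which is negligible.

**Summation.** For a unit eigenvector $f$ of $S_q$, the numbers $|\langle f,\phi_w\rangle|^2/s(w)$ sum to one by (4.5). Jensen's inequality gives $\langle S_qf,f\rangle^m\le\langle S_{q^m}f,f\rangle$. Summing over an eigenbasis and using (4.4),
$$\operatorname{Tr}S_q^m\le\operatorname{Tr}S_{q^m}\lesssim\frac{q^m}{1-q^m}\log\frac e{1-q^m}\le\frac{\log(e/\varepsilon)}{m\varepsilon}.$$
Dominated convergence therefore allows us to insert (5.5) into (5.4). Since $\sum_mb_{2m}/(4m)=c_*$, the theorem follows. ∎

## 6. Conditional central limit theorem for traces

### 6.1. Linearization of the conditional mean

For a block polynomial $g$, put $m_g=n^{-1}\sum_ig(B_i)$. Apply Lemma 4.4 to $H_w/n$, average over the order, and remove the distinctness constraints by inclusion–exclusion. Each merger of indices costs a factor $1/n$. We obtain fixed polynomials $\Phi_0,\Phi_1$ such that
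$$PH_w=\mathbb E\big[\,n\Phi_0(\mathbf m)+\Phi_1(\mathbf m,1/n)\mid\Sigma\,\big], \tag{6.1}$$
where $\mathbf m$ is a finite list of the $m_g$. Only terms with $v=e+k$ contribute to $\Phi_0$, so it involves only those $g$ that are traces of single words.

By (4.2), the variables $n\tau_i$ are conditionally independent and stochastically dominated by an exponential variable of mean $2$. Their laws approach that exponential law as $ny_i^2\to\infty$. The circular law gives no mass to the real axis. It follows that $\mathbf m=\mathbf m^\infty+o_*(1)$ for a constant vector $\mathbf m^\infty$. For the same reasons, for any block polynomial $\vartheta$,
$$\sum_i\tau_i\,\vartheta(x_i,y_i^2,\tau_i)=\frac2n\sum_i\vartheta(x_i,y_i^2,0)+o_*(1)=\text{constant}+o_*(1), \tag{6.2}$$
where the sums run over the blocks of size two.

Let $g$ be the trace of a word with $a_g$ letters $B$ and $b_g$ letters $B^*$. Since $B$ is normal at $\tau=0$,
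$$g(B)=\sum_{\lambda\in\operatorname{spec}B}\lambda^{a_g}\bar\lambda^{b_g}+\tau\vartheta(B), \tag{6.3}$$
the last term being absent for blocks of size one. By (6.2),
$$n(m_g-\mathbb Em_g)=\mathcal L_n(z^{a_g}\bar z^{b_g})+o_*(1),$$
which is bounded in every $L^p$ by Result 4.1. Expand $\Phi_0$ about $\mathbb E\mathbf m$ in (6.1). The quadratic remainder is $o_*(1)$, and $\mathbb EH_w=0$ forces the constant term to vanish in the limit. Hence
$$PH_w=\mathcal L_n(\psi)+o_*(1),\qquad\psi(z)=\sum_g\partial_g\Phi_0(\mathbf m^\infty)\,z^{a_g}\bar z^{b_g}. \tag{6.4}$$

### 6.2. Evaluation of $\psi$

We identify $\psi$ by inserting one prescribed block. Put $\nu=1+\gamma_1$. In the complex case let $B_z=z$. In the real case let $B_z$ be a block with non-real eigenvalues $z,\bar z$ and with $\tau$ distributed as in (4.2). Set
$$X_z=\begin{pmatrix}B_z&G\\0&X'\end{pmatrix},$$
where the last $n-\nu$ columns have independent Ginibre entries of variance $1/n$. We compute $\mathbb EH_w(X_z)$ in two ways.

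First, triangularize $X'$. The matrix $G$ remains Gaussian and independent of the rest, so we obtain the model of Result 4.3 with $B_z$ placed first. The order does not affect the conditional mean. Thus, for almost every $z$, $\mathbb EH_w(X_z)$ is the expectation of the right side of (6.1) at the spectrum $\operatorname{spec}B_z\cup\operatorname{spec}X'$. The inserted block adds $g(B_z)/n$ to $m_g$. By Taylor's formula and (6.3),
$$\mathbb EH_w(X_z)=c_n+\sum_{\lambda\in\operatorname{spec}B_z}\psi(\lambda)+o(1), \tag{6.5}$$
with $c_n$ independent of $z$.

Second, averaging over the last $n-\nu$ columns cancels $e^{-\Delta}$ in those variables and sets them to zero. It remains to apply $e^{-\Delta}$ in the variables $B,V$ to
$$\operatorname{Tr}w\begin{pmatrix}B&0\\V&0\end{pmatrix}$$
and to evaluate at $B=B_z$, $V=0$. Factor this matrix as $\binom BV(\mathbb I\ \ 0)$. The trace becomes that of a product of $\nu\times\nu$ matrices, one for each consecutive pair of letters:
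$$XX\mapsto B,\qquad X^*X^*\mapsto B^*,\qquad XX^*\mapsto\mathbb I,\qquad X^*X\mapsto B^*B+V^*V.$$

If $p$ is homogeneous of degree $2l$ in $V$, then $e^{-\Delta}p(0)=(-1)^le^{\Delta}p(0)$. So the operation in $V$ replaces $V^*V$ by $-V^*V$ and averages over a Gaussian $V$, for which $V^*V=\mathbb I+o_*(1)$. In the finitely many variables of $B$, the operator $e^{-\Delta}$ changes the polynomial by $O(1/n)$. Finally, $B_z$ converges to a normal matrix. Therefore
$$\mathbb EH_w(X_z)\to\sum_{\lambda\in\operatorname{spec}B_z}\phi_w(\lambda).$$

Comparing with (6.5), the polynomial $\psi-\phi_w$ is constant in the complex case, and $(1+J)(\psi-\phi_w)$ is constant in the real case. Either way $\mathcal L_n(\psi)=\mathcal L_n(\phi_w)$. With (6.4), this proves Theorem 3.5(1), and hence Proposition 5.1.

### 6.3. Concluding the proof of Theorem 3.5

Fix a finite combination $F=\Re\sum c_wH_w$. Put $f=\Re\sum c_w\phi_w$ and $Z=F-\mathcal L_n(f)$. By Proposition 5.1, $Z$ converges to $\mathcal N(0,\sigma^2)$ for some $\sigma\ge0$. We show that this remains true conditionally on $\Sigma$, working with the model $D+T$.

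**The mean given $D$.** In the complex case $\mathbb E[F\mid D]=PF$. In the real case, $\mathbb E[F\mid D]$ is a combination, with bounded coefficients, of $n$ times the terms (4.3). A given block occurs in $O(n^{v-1})$ summands, and $v\le e+k$. So the derivative in each $\tau_i$ is bounded by a fixed polynomial in $\|D\|$. Since the $n\tau_i$ have bounded moments, the Efron–Stein inequality, applied given $\Sigma$ and the order, yields
$$\mathbb E\big|\mathbb E[F\mid D]-PF\big|^2=O(n\cdot n^{-2}).$$
By part 1, in both cases $\mathbb E[F\mid D]-\mathcal L_n(f)\to0$ in $L^2$.

**Gaussianity given $D$.** We use Chatterjee's inequality [2, Theorem 2.2]. If a polynomial of a standard Gaussian vector has variance $v>0$, its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,\kappa_1\kappa_2/v$. Here $\kappa_1$ and $\kappa_2$ are the $L^4$ norms of the length of its gradient and of the operator norm of its Hessian.

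Recall that $F/n$ is a fixed polynomial in $1/n$ and normalized traces. The first differential of $F$ consists of terms of type $\operatorname{Tr}(A\,\mathrm dX)$. Its second differential consists of terms of type $\operatorname{Tr}(A\,\mathrm dX\,A'\,\mathrm dX)$ and $n^{-1}\operatorname{Tr}(A\,\mathrm dX)\operatorname{Tr}(A'\,\mathrm dX)$. Here $\mathrm dX$ may be replaced by its adjoint, and $\|A\|,\|A'\|$ are polynomially bounded in $\|X\|$.

In the standard Gaussian coordinates of $\sqrt n\,T$, the gradient is therefore $O(1)$ and the Hessian is $O(1/n)$, up to a fixed power of $1+\|X\|$. Thus, given $D$, we have $\kappa_1\kappa_2=o_*(1)$. Let $v_n=\operatorname{Var}(F\mid D)$. Using Chatterjee's inequality, or Taylor's formula when $v_n$ is small,
$$\Big|\mathbb E\big[e^{\mathrm it(F-\mathbb E[F\mid D])}\mid D\big]-e^{-t^2v_n/2}\Big|\lesssim_t\min\Big(\frac{\kappa_1\kappa_2}{v_n},v_n\Big)\le\sqrt{\kappa_1\kappa_2}.$$
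Together with the previous step, this gives
$$\mathbb E[e^{\mathrm itZ}\mid D]-e^{-t^2v_n/2}\to0\quad\text{in }L^1. \tag{6.6}$$

**The variance is deterministic.** Taking expectations in (6.6), we get $\mathbb Ee^{-t^2v_n/2}\to e^{-t^2\sigma^2/2}$ for every $t$. By the continuity theorem for Laplace transforms, $v_n\to\sigma^2$ in probability. Applying $P$ to (6.6) now gives $Pe^{\mathrm itZ}\to e^{-t^2\sigma^2/2}$ in probability.

Thus the conditional law of $Z$ given $\Sigma$ converges weakly, in probability, to $\mathcal N(0,\sigma^2)$. All moments of $Z$ are bounded, so each $P(Z^k)$ converges to the corresponding Gaussian moment in every $L^p$. By polarization, every polynomial in the differences $H_w-\mathcal L_n(\phi_w)$ is a linear combination of such powers $Z^k$. This proves Theorem 3.5(2). ∎
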